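# A Sharp Entropy Bound for Options on Target Volatility Funds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bank that sells an option on a managed target volatility fund must price the allocation with the worst hedging costs. Daluiso, Nastasi, Pallavicini and Polo solved this control problem in the Black and Scholes model. Under local volatility they found that reinforcement learning does not improve on the path-wise use of their solution, the *baseline*, and they asked why. We bound the loss of the baseline in general Itô models, in any dimension and without a Markov assumption. Suppose that rates are deterministic, the target is met exactly, the allocation is free, and the best carry-to-volatility ratio $a_t$ is square integrable with mean at least $\gamma>0$. Then the gain over the baseline on digital options, optimized separately at each strike and integrated over normalized log-strikes, is at most $(2\gamma)^{-1}\int_0^T\operatorname{Var}(a_t)\,dt$. Under a margin condition, only the part of $a_t$ not explained by the level of the baseline fund counts. The bound covers Asian and lookback fixings, and its constant is optimal. For bounded $a_t$ we obtain an upper price for monotone payoffs from a simulation of the baseline alone. For European payoffs we also find the exact second-order loss near a Black and Scholes model with non-zero carry.

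**AMS classification codes:** 91G20, 93E20, 60E15.

## 1 Introduction

A target volatility strategy (TVS) scales a risky portfolio against cash so that its volatility stays at a contractual level. Options on such strategies are a common form of capital protection. When the risky portfolio is fixed, their valuation is well studied. Di Persio et al. (2019) give closed formulae, and Liu and Gauthier (2025, 2026) study the limit of discretely rebalanced indices.

Daluiso et al. (2021) observed that the problem changes when a manager chooses the risky portfolio. The assets have different hedging costs, so the seller faces a control problem in which the allocation enters both the drift and the diffusion. In the Black and Scholes (BS) model they proved that the worst allocation for an increasing European payoff maximizes the drift of the fund. In a local volatility (LV) model they used the same rule path-wise as a baseline, and two reinforcement learning algorithms failed to beat it. They suggested that the baseline is a local optimum, and they asked which features of the market or of the payoff can move the true solution away from it.

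The question matters because any strategy, learnt or not, gives only a lower bound on the price, while the seller needs an upper bound. For concave utilities, convex duality bounds the loss of a given strategy (Haugh et al., 2006) and yields expansions in the model (Larsen et al., 2018). Here the payoff is not concave and the control set is a sphere. The related multi-asset passport option is treated by machine learning in Teichmann and Wutte (2023). The a posteriori bounds of Abbas-Turki et al. (2026) for uncertain volatility start from an approximate value function.

In this paper we answer the question without solving the Hamilton-Jacobi-Bellman equation. We keep the continuous-time TVS of Daluiso et al. (2021), with deterministic rates and no leverage cap. Our main result, Theorem 3.3, concerns a free allocation. It compares the baseline fund with a one-dimensional diffusion whose drift has a positive margin, and it bounds the loss of the baseline by a relative entropy divided by that margin. An elementary comparison gives a loss of first order in the fluctuations of the carry. Our bound is of second order, and its constant does not depend on the number of assets. To our knowledge no such bound was available. Theorem 3.5 treats constrained allocations, for European payoffs that are Lipschitz in the logarithm of the fund.

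We then show that the entropy is the right quantity. Theorem 4.2 gives the exact second-order loss for European payoffs near a BS model with non-zero carry. Theorem 5.1 applies it to smooth LV models with small skews and constant costs and correlations, where the main bound becomes an equality at leading order. The loss is driven by the volatility of the carry that is uncorrelated with the baseline fund. In these models the baseline is not a local optimum unless that volatility vanishes at leading order.

The proof of the main theorem combines two known ideas. One is the Neyman-Pearson argument for goal problems (Kulldorff, 1993; Föllmer and Leukert, 1999), which is close to the distributional pricing of Dybvig (1988). The other is the optimality of synchronous couplings (Rüschendorf, 1985; Bion-Nadal and Talay, 2019; Backhoff-Veraguas et al., 2022; Jiang and Lim, 2026).

Section 2 sets up the dynamics. Section 3 proves the bounds. Section 4 derives the expansion, and Section 5 applies it to local volatility.

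## 2 Target Volatility Strategy

### 2.1 The Strategy Price Process

We work on $[0,T]$ under a risk-neutral measure $\mathbb Q$. The filtration satisfies the usual conditions, $\mathcal F_0$ is trivial, and $W$ is an $n$-dimensional Brownian motion for it. The filtration may be larger than that of $W$. The securities follow
$$
\frac{dS^i_t}{S^i_t}=(r(t)-\mu^i_t)\,dt+\nu^i_t\cdot dW_t .
$$
The costs of carry $\mu_t$ and the matrix $\nu_t$, with rows $\nu^i_t$, are progressively measurable, and $\nu_t$ is invertible. The rate $r$, the fees $\phi$ and the discount factor are deterministic. We omit the discount factor from all prices.

For an allocation $\alpha_t\ne0$ put
$$
u_t=\frac{\nu_t^{\top}\alpha_t}{|\nu_t^{\top}\alpha_t|},\qquad \lambda_t=-\nu_t^{-1}\mu_t .
$$
The TVS with target $\bar\sigma$, given by Equation (17) of Daluiso et al. (2021), is then
$$
I_t=I^\circ(t)\,e^{\bar\sigma X^u_t},\qquad X^u_t=\int_0^t u_s\cdot(dW_s+\lambda_s\,ds),
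$$
where $I^\circ(t)=I_0\exp\big(\int_0^t(r-\phi)\,ds-\bar\sigma^2t/2\big)$. We identify a strategy with the progressively measurable unit vector $u$. Outside Section 3.4, every such process is admissible. We assume throughout that
$$
\mathbb E\int_0^T|\lambda_t|^2dt<\infty .
$$

### 2.2 The Baseline Strategy

Write $\lambda_t=a_te_t$, where $a_t=|\lambda_t|$ and $e$ is a strategy. Thus $a_t$ is the largest carry per unit of volatility, and $e$ is the maximum-drift strategy, which we call the baseline. We set
$$
B_t=\int_0^te_s\cdot dW_s,\qquad Y_t=X^e_t=B_t+\int_0^ta_s\,ds .
$$

For another strategy $u$ let $\rho=u\cdot e$, so that $1-\rho=\frac12|u-e|^2$. We will use Itô's formula in the following form. Let $D=\partial_x+\partial_y$. If $d\tilde Y=e\cdot dW+p\,dt$ and $d\tilde X=u\cdot dW+(p-z)\,dt$, then $f(t,\tilde X_t,\tilde Y_t)$ has drift
$$
f_t+\tfrac12D^2f+p\,Df-(1-\rho)f_{xy}-z f_x . \tag{1}
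$$
For the pair $(X^u,Y)$ we have $p=a$ and $z=a(1-\rho)$.

## 3 Derivative Pricing

### 3.1 Monotone Contracts

Let $\mathcal C$ be the space of continuous paths on $[0,T]$ that start at zero. A functional $f$ on $\mathcal C$ is *increasing* if $f(x+\eta)\ge f(x)$ for every non-decreasing $\eta\in\mathcal C$. A *fixing* is a functional $F$, Lipschitz for the uniform norm, such that
$$
0\le F(x+\eta)-F(x)\le\eta_T\qquad\text{for every non-decreasing }\eta\in\mathcal C. \tag{2}
$$
European contracts have $F(x)=x_T$. Other examples are $\bar\sigma^{-1}$ times the logarithm of the average, the maximum or the minimum of $I^\circ(t)e^{\bar\sigma x_t}$.

A *payoff* is a non-negative, non-decreasing, locally Lipschitz function $\Psi$. We set
$$
J(u)=\mathbb E\,\Psi(F(X^u)),\qquad V=\sup_uJ(u).
$$
Contracts that decrease with the fund reduce to this case, because $X^{-u}=-X^u$ and $-F(-x)$ is again a fixing. Their baseline is $-e$. For instance, a put with strike $K$ corresponds to a payoff with Lipschitz constant $\bar\sigma K$.

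The loss of the baseline on the digital option with strike $k$ is
$$
G(k)=\sup_u\mathbb Q\big(F(X^u)>k\big)-\mathbb Q\big(F(Y)>k\big)\ \ge0 .
$$
Writing a payoff as a mixture of digitals gives
$$
V\le J(e)+\int_{\mathbb R}\Psi'(k)\,G(k)\,dk . \tag{3}
$$

The next lemma is a form of the optimality of the synchronous coupling. We include its short proof.

**Lemma 3.1.** *Let $X$ and $X'$ be Brownian motions for the same filtration. Let $f,g\ge0$ be continuous increasing functionals. Then $\mathbb E[f(X')g(X)]\le\mathbb E[f(X)g(X)]$.*

*Proof.* By truncation we may take $f$ and $g$ bounded. By continuity we may replace both paths by their linear interpolations on a finite grid $t_0<\dots<t_p$. Then $f$ and $g$ are coordinatewise non-decreasing functions of the increments, which we call $\xi_j$ for $X$ and $\xi'_j$ for $X'$. Put
$$
s_j=\mathbb E\big[f(\xi'_1,\dots,\xi'_j,\xi_{j+1},\dots,\xi_p)\,g(\xi_1,\dots,\xi_p)\big].
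$$
It suffices to show $s_j\le s_{j-1}$.

Condition on $\mathcal F_{t_{j-1}}$ and on $\xi_{j+1},\dots,\xi_p$. These increments are independent of $\mathcal F_{t_j}$, so $\xi_j$ and $\xi_j'$ have the same conditional law. We must therefore show $\mathbb E[\varphi(\xi')\psi(\xi)]\le\mathbb E[\varphi(\xi)\psi(\xi)]$ for equally distributed $\xi,\xi'$ and non-decreasing $\varphi,\psi\ge0$. The sets $\{\varphi>s\}$ and $\{\psi>t\}$ are nested. Hence
$$
\mathbb P(\varphi(\xi')>s,\psi(\xi)>t)\le\min\{\mathbb P(\varphi(\xi)>s),\mathbb P(\psi(\xi)>t)\}=\mathbb P(\varphi(\xi)>s,\psi(\xi)>t).
$$
Integrating over $s,t>0$ concludes the proof. ∎

### 3.2 Reference Drifts

A *reference drift* is a function $\hat a(t,y)$ of class $C^{1,2}$, bounded together with these derivatives. Let $\mathcal L\hat a=\partial_t\hat a+\hat a\,\partial_y\hat a+\frac12\partial^2_y\hat a$. We say that $\hat a$ has *margin* $\gamma$ if
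$$
\inf_y\hat a(T,y)-\int_t^T\sup_y\mathcal L\hat a(s,y)\,ds\ \ge\ \gamma\qquad\text{for all }t\in[0,T]. \tag{4}
$$
When $\hat a$ depends only on time, (4) simply says that $\hat a(t)\ge\gamma$. The reference drift is chosen by the user, and (4) places no restriction on the market. A natural candidate is a smooth fit to $\mathbb E[a_t\mid Y_t=y]$, the drift of the Markovian projection of Gyöngy (1986).

With $A(t,y)=\int_0^y\hat a(t,z)\,dz$, define the continuous functional
$$
R(x)=A(T,x_T)-\int_0^T\big(\partial_tA+\tfrac12\partial_y\hat a+\tfrac12\hat a^2\big)(t,x_t)\,dt .
$$
By Itô's formula,
$$
R(Y)=\int_0^T\hat a(t,Y_t)\,dY_t-\frac12\int_0^T\hat a(t,Y_t)^2dt. \tag{5}
$$

**Lemma 3.2.** *If $\hat a$ has margin $\gamma>0$ and $F$ is a fixing, then $R-\gamma F$ is increasing.*

*Proof.* Let $\eta\in\mathcal C$ be non-decreasing. By Fubini's theorem, the derivative of $R$ at any $x$ in the direction $\eta$ is
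$$
\int_0^T\Big(\hat a(T,x_T)-\int_t^T\mathcal L\hat a(s,x_s)\,ds\Big)d\eta_t\ \ge\ \gamma\eta_T .
$$
Hence $R(x+\eta)-R(x)\ge\gamma\eta_T$, and (2) gives the claim. ∎

### 3.3 Unconstrained Allocation Strategy: The Entropy Bound

Given a reference drift, set
$$
b_t=a_t-\hat a(t,Y_t),\qquad \ell_t=\int_0^tb_s\,dB_s+\frac12\int_0^tb_s^2\,ds .
$$
Given also a payoff, set
$$
\Pi(y,l)=\int_0^{l/\gamma}\Psi'(y+s)\big(1-e^{\gamma s-l}\big)ds .
$$
The integral is oriented, so $\Pi\ge0$ for either sign of $l$.

**Theorem 3.3.** *Let $F$ be a fixing and let $\hat a$ be a reference drift with margin $\gamma>0$. Then*
$$
\int_{\mathbb R}G(k)\,dk\ \le\ \frac1{2\gamma}\,\mathbb E\int_0^T\big(a_t-\hat a(t,Y_t)\big)^2dt . \tag{6}
$$
*Suppose in addition that the stochastic exponential of $-\int\lambda\cdot dW$ is a martingale, as it is when $a$ is bounded. Then every payoff satisfies*
$$
J(e)\ \le\ V\ \le\ J(e)+\mathbb E\,\Pi\big(F(Y),\ell_T\big). \tag{7}
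$$

*Proof.* Assume first the martingale condition, and define
$$
\frac{d\mathbb Q^0}{d\mathbb Q}=\exp\Big(-\int_0^Ta_t\,dY_t+\frac12\int_0^Ta_t^2\,dt\Big).
$$
Under $\mathbb Q^0$ the process $W+\int\lambda\,dt$ is a Brownian motion. Since $|u|=1$, every $X^u$ is a $\mathbb Q^0$-Brownian motion. By (5),
$$
e^{-\ell_T}=e^{R(Y)}\,\frac{d\mathbb Q^0}{d\mathbb Q}.
$$
Since $\hat a$ is bounded, $\mathbb E\,e^{-\ell_T}=\mathbb E^0e^{R(Y)}=1$.

Fix a strike $k$ and a strategy $u$, and write $X=X^u$. Consider the weight
$$
w=\exp\big(\gamma(k-F(Y))-\ell_T\big),
$$
which does not depend on $u$. For any $Z\ge0$ we have $\mathbb E[wZ]=e^{\gamma k}\,\mathbb E^0[g(Y)Z]$, where $g=e^{R-\gamma F}$ is increasing by Lemma 3.2. Apply Lemma 3.1 under $\mathbb Q^0$ with $f=\min\{1,j(F-k)^+\}$, and let $j\to\infty$. This gives
$$
\mathbb E\big[w\mathbf 1_{F(X)>k}\big]\le\mathbb E\big[w\mathbf 1_{F(Y)>k}\big]\le\mathbb E\,e^{-\ell_T}=1 .
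$$
It follows that
$$
\begin{aligned}
\mathbb Q(F(X)>k)-\mathbb Q(F(Y)>k)&\le\mathbb E\big[(1-w)(\mathbf 1_{F(X)>k}-\mathbf 1_{F(Y)>k})\big]\\
&\le\mathbb E\big[(1-w)(\mathbf 1_{w<1}-\mathbf 1_{F(Y)>k})\big]=:\pi(k).
\end{aligned}
$$
Hence $G\le\pi$.

With $s=k-F(Y)$, the variable in the last expectation equals
$$
(1-e^{\gamma s-\ell_T})(\mathbf 1_{s<\ell_T/\gamma}-\mathbf 1_{s<0})\ \ge0 .
$$
Tonelli's theorem gives $\int\Psi'\pi\,dk=\mathbb E\,\Pi(F(Y),\ell_T)$, and (7) follows from (3). It also gives
$$
\int_{\mathbb R}\pi(k)\,dk=\frac1\gamma\,\mathbb E\big[\ell_T-1+e^{-\ell_T}\big]=\frac{\mathbb E\,\ell_T}{\gamma}=\frac1{2\gamma}\,\mathbb E\int_0^Tb_t^2\,dt,
$$
which proves (6).

To remove the martingale condition from (6), let $\tau_j=T\wedge\inf\{t:\int_0^ta_s^2ds\ge j\}$. Apply (6) to $\lambda\mathbf 1_{t\le\tau_j}$, with the same $e$. No path changes on $\{\tau_j=T\}$, so $G(k)$ changes by at most $2\mathbb Q(\tau_j<T)$. The expectation in (6) increases by at most $T\|\hat a\|_\infty^2\,\mathbb Q(\tau_j<T)$. These probabilities tend to zero, and Fatou's lemma concludes the proof. ∎

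The quantity $\mathbb E\,\ell_T$ is the relative entropy of $\mathbb Q$ with respect to $e^{-\ell_T}\mathbb Q$. Under the latter measure, $Y$ is the one-dimensional diffusion with drift $\hat a$.

Both ends of (7) come from one forward simulation of the baseline. No value function and no nested simulation are needed, and vanilla calls are included. If $a_t=\hat a(t,Y_t)$, then (3) and (6) show that the baseline is exactly optimal for all our contracts.

**Corollary 3.4.** *Let $F$ be a fixing.*

*(i) If $\mathbb Ea_t\ge\gamma>0$ for almost every $t$, then*
$$
\int_{\mathbb R}G(k)\,dk\le\frac1{2\gamma}\int_0^T\operatorname{Var}(a_t)\,dt . \tag{8}
$$

*(ii) If for each $t$ the components of $\lambda_t$ are independent and $0<\theta_-\le|\lambda^i_t|\le\theta_+$, then*
$$
\int_{\mathbb R}G(k)\,dk\le\frac{\theta_+^2\,T}{2\theta_-\sqrt n}.
$$

*For an $L$-Lipschitz payoff, $V-J(e)$ is at most $L$ times these bounds.*

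*Proof.* A deterministic $m\in L^2(0,T)$ with $m\ge\gamma$ is an $L^2$ limit of smooth functions bounded below by $\gamma$. So (6) holds with $\hat a=m$. For (i), take $m(t)=\mathbb Ea_t$. For (ii), take $m(t)=(\mathbb Ea_t^2)^{1/2}\ge\theta_-\sqrt n$. Then
$$
\mathbb E(a_t-m(t))^2\le\frac{\operatorname{Var}(a_t^2)}{m(t)^2}\le\frac{\sum_i\mathbb E(\lambda_t^i)^4}{\sum_i\mathbb E(\lambda_t^i)^2}\le\theta_+^2 .
$$
The last statement follows from (3). ∎

Part (ii) applies to independent LV assets whose cost-to-volatility ratios satisfy the stated bounds, however steep their smiles are. In that setting the bound improves as the dimension grows.

### 3.4 Constrained Allocation Strategy

In this subsection only, the manager is restricted to an arbitrary set $\mathcal U$ of strategies, and $V$ is the supremum over $\mathcal U$. The baseline is a drift-maximizing $e\in\mathcal U$, and $a_t=e_t\cdot\lambda_t$ may be negative. Let $\gamma_t\ge0$ be a progressively measurable process such that
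$$
u_t\cdot\lambda_t\le a_t-\gamma_t(1-u_t\cdot e_t)\qquad\text{for all }u\in\mathcal U. \tag{9}
$$
The choice $\gamma_t=0$ is always valid. Two common mandates allow more.

- **Convex cones.** Suppose the allocation lies in a closed convex cone and $a_t>0$. The projection of $\lambda_t$ on the corresponding cone for $u_t$ is $a_te_t$. Hence $u_t\cdot\lambda_t\le a_t\,u_t\cdot e_t$, and (9) holds with $\gamma_t=a_t$.

- **Long-only with non-negative costs.** Let $n\ge2$, $\theta_j=\mu^j/|\nu^j|$, $\hat\nu^j=\nu^j/|\nu^j|$ and $\varrho_{ij}=\hat\nu^i\cdot\hat\nu^j$. The baseline is the bang-bang solution of Daluiso et al. (2021), namely $e=\hat\nu^i$ with $\theta_i$ minimal. Take $\gamma_t=\min_{j\ne i}(\theta_j-\theta_i)/(1-\varrho_{ij})$. Any admissible $u$ equals $\sum_j c_j\hat\nu^j$ with $c_j\ge0$ and $\sum_j c_j\ge1$. Hence $\sum_jc_j(\theta_j+\gamma_t\varrho_{ij})\ge\theta_i+\gamma_t$, which is (9).

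**Theorem 3.5.** *Assume (9). Let $F(x)=x_T$ and let $\Psi$ be an $L$-Lipschitz payoff. Let $b$ be any square integrable progressively measurable process such that $\int_0^T(a_t-b_t)\,dt$ is deterministic. Then, for every constant $\gamma>0$,*
$$
V-J(e)\le L\,\mathbb E\int_0^T\Big(\frac{b_t^2}{2\gamma}+2(\gamma-\gamma_t)^+\Big)dt .
$$

*Proof.* By scaling and mollification we may assume that $L=1$ and that $\Psi$ is smooth with bounded derivatives. Subtract $\int_0^t(a-b)\,ds$ from $X^u$ and $Y$, and absorb its deterministic terminal value into $\Psi$. The resulting pair $(\tilde X,\tilde Y)$ satisfies (1) with $p=b$ and $z\ge\gamma_t(1-\rho)$.

We apply the logarithmic transformation (Fleming, 1978) to the difference of the two payoffs. With $\xi$ standard normal, let
$$
U(t,x,y)=\frac1\gamma\log\mathbb E\exp\Big(\gamma\Psi\big(x+\sqrt{T-t}\,\xi\big)-\gamma\Psi\big(y+\sqrt{T-t}\,\xi\big)\Big).
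$$
Then $U(0,0,0)=0$ and $U(T,x,y)=\Psi(x)-\Psi(y)$. The function $e^{\gamma U}$ is annihilated by $\partial_t+\frac12D^2$, so
$$
U_t+\tfrac12D^2U=-\tfrac\gamma2(DU)^2 .
$$

Let $\langle\cdot\rangle$ denote the expectation tilted by the exponential in the definition of $U$. Let $\psi_1,\psi_2\in[0,1]$ be the values of $\Psi'$ at its two arguments. Then
$$
U_x=\langle\psi_1\rangle,\qquad U_y=-\langle\psi_2\rangle,\qquad U_{xy}=-\gamma\big(\langle\psi_1\psi_2\rangle-\langle\psi_1\rangle\langle\psi_2\rangle\big)\ge-\gamma U_x .
$$
By (1), the drift of $U(t,\tilde X_t,\tilde Y_t)$ is at most
$$
-\frac\gamma2(DU)^2+b\,DU+(1-\rho)(\gamma-\gamma_t)U_x\ \le\ \frac{b^2}{2\gamma}+2(\gamma-\gamma_t)^+ .
$$
The gradient of $U$ is bounded, so taking expectations proves the claim. ∎

The choice $b_t=a_t-\mathbb Ea_t$ gives back the integrated variance. For long maturities another choice can be much better. Let $\Lambda_t=\mathbb E_t\int_0^Ta_s\,ds$, and suppose that
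$$
d\langle\Lambda\rangle_t\le C^2\min\{T-t,1/\chi\}^2dt .
$$
By the Clark-Ocone formula, this holds when $a$ is a Lipschitz function of Ornstein-Uhlenbeck factors with reversion speed $\chi$. As in Bank et al. (2017), take $b_t=\int_0^t(T-s)^{-1}d\Lambda_s$. Integration by parts gives $\int_0^Tb_t\,dt=\Lambda_T-\Lambda_0$, and
$$
\mathbb E\int_0^Tb_t^2\,dt=\mathbb E\int_0^T\frac{d\langle\Lambda\rangle_t}{T-t}\le\frac{C^2}{\chi^2}\Big(\frac12+\log^+(\chi T)\Big).
$$
If also $\gamma_t\ge\gamma$, the loss per unit of $L$ grows at most logarithmically with the maturity.

## 4 Expansion around the Black and Scholes Model

From now on the allocation is free and $F(x)=x_T$. The payoff is not constant and satisfies $\Psi'(x)\le Ce^{C|x|}$. This includes calls and puts.

For a bounded measurable function $m(t)$, define the BS price and its Greeks by
$$
g(t,x)=\mathbb E\,\Psi\Big(x+\int_t^Tm(s)\,ds+\sqrt{T-t}\,\xi\Big),\qquad\Delta=g_x,\qquad\Gamma=g_{xx}.
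$$
For $t<T$ we have
$$
0<\Delta(t,x)\le Ce^{C|x|},\qquad|\Gamma(t,x)|\le Ce^{C|x|}(T-t)^{-1/2}. \tag{10}
$$

### 4.1 A Dynamic Form of the Upper Bound

Let $a$ be bounded and let $0<\gamma\le m(t)$ for almost every $t$. Put $b=a-m$, and define $\ell$ and $\Pi$ as in Section 3.3. Set
$$
c(t,x,y)=\int_0^{x-y}\Delta(t,y+s)\,e^{\gamma s}\,ds .
$$
Then $c_t+\frac12D^2c+mDc=0$, $c_x=\Delta(t,x)e^{\gamma(x-y)}$ and $c_{xy}=-\gamma c_x$. By (1), the drift of $c(t,X^u_t,Y_t)$ is
$$
b\,Dc-(1-\rho)(a-\gamma)\,c_x . \tag{11}
$$

**Lemma 4.1.** *Under these assumptions, every strategy $u$ and every stopping time $\tau\le T$ satisfy*
$$
J(u)-J(e)\le\mathbb E\,c(\tau,X^u_\tau,Y_\tau)+\mathbb E\,\Pi(Y_T,\ell_T-\ell_\tau).
$$

*Proof.* We have $de^{-\ell}=-e^{-\ell}b\,dB$. Its covariation rate with $c(t,X^u_t,Y_t)$ is $-e^{-\ell}b\,(Dc-(1-\rho)c_x)$. By (11), the process $e^{-\ell_t}c(t,X^u_t,Y_t)$ has drift
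$$
-e^{-\ell}(1-\rho)(m-\gamma)\,c_x\le0 .
$$
This process is continuous on $[0,T]$, and its supremum in absolute value is integrable by (10). It is therefore a supermartingale.

For all $x,y,l$,
$$
\Psi(x)-\Psi(y)-e^{-l}c(T,x,y)=\int_0^{x-y}\Psi'(y+s)(1-e^{\gamma s-l})\,ds\le\Pi(y,l).
$$
Take $(x,y,l)=(X_T^u,Y_T,\ell_T-\ell_\tau)$ and apply optional sampling. ∎

### 4.2 The Second-Order Term

Consider a family of markets $\lambda^\varepsilon=a^\varepsilon e^\varepsilon$. We write $\|\cdot\|_p$ for the norm of $L^p(dt\otimes\mathbb Q)$.

**Assumption (A).** There are constants with $0<a_-\le a^\varepsilon\le a_+$. There are deterministic functions $m(t)$ and $\bar e(t)$ and a process $\beta$ such that, as $\varepsilon\downarrow0$,
$$
e^\varepsilon\to\bar e\ \text{ in measure},\qquad\beta^\varepsilon:=\frac{a^\varepsilon-m}{\varepsilon}\to\beta\ \text{ in }L^4(dt\otimes\mathbb Q).
$$

Let $\bar B=\int\bar e\cdot dW$ and $\bar Y=\bar B+\int m\,dt$. Write $\Delta_t=\Delta(t,\bar Y_t)$ and $\Gamma_t=\Gamma(t,\bar Y_t)$. The martingale $\Delta_t$ has moments of all orders and satisfies $d\Delta_t=\Gamma_t\,d\bar B_t$. By the Cauchy-Schwarz and Burkholder inequalities, the gamma-weighted carry
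$$
H=\int_0^T\Gamma_t\beta_t\,dt
$$
is square integrable. Take the integrand of $H$ with respect to $W$ in the Kunita-Watanabe decomposition, and let $q_t$ be its component orthogonal to $\bar e(t)$.

**Theorem 4.2.** *Under Assumption (A), for a European payoff as above,*
$$
\lim_{\varepsilon\downarrow0}\frac{V^\varepsilon-J^\varepsilon(e^\varepsilon)}{\varepsilon^2}=\Theta:=\frac12\,\mathbb E\int_0^T\frac{|q_t|^2}{m(t)\,\Delta_t}\,dt<\infty .
$$

*Proof.* We drop the index $\varepsilon$ from $a,e,X,Y,J,V,\ell$, and we write $\delta=X-Y$. Note that $\sup_t|Y_t-\bar Y_t|\to0$ in probability.

*Step 1: lower bound.* Itô's formula for $g(t,X_t)$ and $g(t,Y_t)$ gives
$$
J(u)-J(e)=\mathbb E\int_0^T\Big(\varepsilon\beta^\varepsilon_t\big(\Delta(t,X_t)-\Delta(t,Y_t)\big)-\frac{a_t}2\Delta(t,X_t)|u_t-e_t|^2\Big)dt. \tag{12}
$$
Let $v$ be bounded, progressively measurable and orthogonal to $\bar e$. Take $u=(e+\varepsilon v)/|e+\varepsilon v|$. Then $(u-e)/\varepsilon\to v$ boundedly in measure. Hence $\delta/\varepsilon\to N:=\int v\cdot dW$ in every $L^p$.

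Divide (12) by $\varepsilon^2$. The integrands are uniformly integrable by (10) and Hölder's inequality, since $\beta^\varepsilon$ is bounded in $L^4$ and $(T-t)^{-1/2}\in L^{3/2}$. The limit is
$$
\mathbb E\int_0^T\Big(\beta_t\Gamma_tN_t-\frac m2\Delta_t|v_t|^2\Big)dt=\mathbb E\int_0^T\Big(q_t\cdot v_t-\frac m2\Delta_t|v_t|^2\Big)dt,
$$
because the first term equals $\mathbb E[HN_T]$. Choose $v=v^*\mathbf 1_{|v^*|\le j}$ with $v^*=q/(m\Delta)$, and let $j\to\infty$. The lower limit in the theorem is thus at least $\Theta$.

*Step 2: the remainder.* Fix $\gamma\in(0,a_-/2)$. We have $\Pi(y,l)\le C_\gamma l^2e^{C_\gamma(|y|+|l|)}$. Since $\varepsilon|\beta^\varepsilon|\le a_+$, the exponential moments of $Y_T$ and $\ell_T-\ell_\tau$ are bounded uniformly in $\varepsilon$ and in the stopping time $\tau$. The Cauchy-Schwarz and Burkholder inequalities then give
$$
\mathbb E\,\Pi(Y_T,\ell_T-\ell_\tau)\le C_\gamma\,\varepsilon^2\,\|\beta^\varepsilon\mathbf 1_{t>\tau}\|_4^2 . \tag{13}
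$$
With $\tau=0$, Lemma 4.1 gives $V-J(e)=O(\varepsilon^2)$. By Step 1, $\Theta<\infty$.

*Step 3: nearly optimal strategies stay close to the baseline.* Choose $u=u^\varepsilon$ with $J(u)\ge\max\{J(e),V-\varepsilon^3\}$. For a large integer $j$ put
$$
\bar\tau=(T-1/j)\wedge\inf\{t:|\bar Y_t|\ge j\},\qquad\tau=\bar\tau\wedge\inf\{t:|\delta_t|\vee|Y_t-\bar Y_t|\ge1\}.
$$
Define
$$
v^\varepsilon=\frac{u-e}\varepsilon\mathbf 1_{t\le\tau},\qquad N^\varepsilon_t=\frac{\delta_{t\wedge\tau}}\varepsilon=\int_0^tv^\varepsilon\cdot dW-\frac\varepsilon2\int_0^ta|v^\varepsilon|^2ds .
$$
Since $\varepsilon|v^\varepsilon|\le2$, we have $\mathbb E\sup_t|N_t^\varepsilon|^2\le C\|v^\varepsilon\|_2^2$. Lemma 4.1, (11) and (13) give
$$
0\le\frac{J(u)-J(e)}{\varepsilon^2}\le\mathbb E\int_0^\tau\Big(\beta^\varepsilon\Gamma^\varepsilon N^\varepsilon-\frac12M^\varepsilon|v^\varepsilon|^2\Big)dt+C_\gamma\|\beta^\varepsilon\mathbf 1_{t>\tau}\|_4^2, \tag{14}
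$$
where
$$
\Gamma^\varepsilon_t=\int_0^1\Gamma(t,Y_t+s\delta_t)e^{\gamma s\delta_t}ds,\qquad M^\varepsilon_t=(a_t-\gamma)\Delta(t,X_t)e^{\gamma\delta_t}.
$$
Up to time $\tau$, the quantities $|\Gamma^\varepsilon|$, $M^\varepsilon$ and $1/M^\varepsilon$ are bounded independently of $\varepsilon$. So (14) forces $\|v^\varepsilon\|_2$ to stay bounded. It follows that $\sup_t|\delta_{t\wedge\tau}|\to0$ in probability and that $\mathbb Q(\tau=\bar\tau)\to1$.

*Step 4: passage to the limit.* Take a sequence of $\varepsilon$ that realizes the upper limit and along which $v^\varepsilon$ converges weakly in $L^2$ to some $v$. Then $v$ vanishes after $\bar\tau$. It is orthogonal to $\bar e$, because $v^\varepsilon\cdot e=-\frac\varepsilon2|v^\varepsilon|^2\to0$ in $L^1$.

The finite-variation part of $N^\varepsilon$ is bounded in $L^2$ and tends to zero in $L^1$. Hence $N^\varepsilon\to N=\int v\cdot dW$ weakly in $L^2$. Moreover, $\beta^\varepsilon\Gamma^\varepsilon\mathbf 1_{t\le\tau}\to\beta\Gamma\mathbf 1_{t\le\bar\tau}$ strongly in $L^2$, and $\sqrt{M^\varepsilon}\,v^\varepsilon\to\sqrt{(m-\gamma)\Delta}\,v$ weakly. By weak lower semicontinuity of the norm, the upper limit in (14) is at most
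$$
\mathbb E[\bar HN_T]-\frac12\mathbb E\int_0^T(m-\gamma)\Delta_t|v_t|^2dt+C_\gamma r_j^2,
$$
where $\bar H=\int_0^{\bar\tau}\Gamma_t\beta_t\,dt$ and $r_j=\|\beta\mathbf 1_{t>\bar\tau}\|_4$.

*Step 5: removing the localization.* The martingale $N$ is constant after $\bar\tau$ and orthogonal to $\Delta$, which is bounded up to $\bar\tau$. Thus $\mathbb E[\Delta_TN_T^2]=\mathbb E\int_0^T\Delta_t|v_t|^2dt$. Since $d\Delta=\Gamma\,d\bar B$,
$$
\big|\mathbb E[(H-\bar H)N_T]\big|=\Big|\mathbb E\Big[\Delta_TN_T\int_{\bar\tau}^T\beta\,d\bar B\Big]\Big|\le\frac\gamma2\,\mathbb E\int_0^T\Delta_t|v_t|^2dt+C_\gamma r_j^2 .
$$
The upper limit is therefore at most
$$
\mathbb E\int_0^T\Big(q_t\cdot v_t-\frac{m-2\gamma}2\Delta_t|v_t|^2\Big)dt+C_\gamma r_j^2\ \le\ \frac{a_-}{a_--2\gamma}\,\Theta+C_\gamma r_j^2 .
$$
The constant $C_\gamma$ does not depend on $j$, and $r_j\to0$. Let $j\to\infty$ and then $\gamma\to0$. ∎

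Step 1 also shows how to recover the loss. One tilts the baseline by $\varepsilon q_t/(m\Delta_t)$, truncated at a high level.

## 5 Local Volatility Dynamics

### 5.1 Small Skews and Sharpness of the Bound

Let $r$ and $\mu\ne0$ be constant, and let
$$
\nu^i_t=\sigma_i(\varepsilon Z^i_t)\,\hat\nu^i,\qquad Z^i_t=\log(S^i_t/S^i_0).
$$
The $\hat\nu^i$ are constant, linearly independent unit vectors, with correlation matrix $\varrho$. Each $\sigma_i$ is $C^1$, bounded, bounded below by a positive constant, and has a bounded derivative. The parameter $\varepsilon$ scales the skews. Put
$$
\theta_i=\frac{\mu^i}{\sigma_i(0)},\qquad m=(\theta\cdot\varrho^{-1}\theta)^{1/2},\qquad h=-\frac{\varrho^{-1}\theta}{m},
$$
$$
\bar e=\sum_ih_i\hat\nu^i,\qquad\kappa=\sum_ih_i\,\theta_i\sigma_i'(0)\,\hat\nu^i,\qquad\kappa^\perp=\kappa-(\kappa\cdot\bar e)\,\bar e .
$$
At leading order, $\varepsilon\kappa$ is the volatility vector of $a_t$. Its part $\varepsilon\kappa^\perp$ is uncorrelated with the baseline fund. It vanishes exactly when $\theta_i\sigma_i'(0)$ takes the same value for all assets with $h_i\neq0$.

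**Theorem 5.1.** *In this model the following hold as $\varepsilon\downarrow0$.*

*(i) For every European payoff as in Section 4,*
$$
V-J(e)=\frac{\varepsilon^2|\kappa^\perp|^2}{2m}\,\mathbb E\int_0^T(T-t)^2\frac{\Gamma_t^2}{\Delta_t}\,dt+o(\varepsilon^2). \tag{15}
$$
*If $\kappa^\perp\ne0$ and $\varepsilon>0$ is small, arbitrarily small uniform perturbations of the baseline increase $J$.*

*(ii) For European digitals, both $\int G(k)\,dk$ and the infimum of the right side of (6) over reference drifts with positive margin equal*
$$
\frac{\varepsilon^2|\kappa^\perp|^2\,T^2}{4m}+o(\varepsilon^2).
$$

*In particular, the constant $\frac12$ in (6) and (8) cannot be lowered.*

*Proof.* (i) We have $a^\varepsilon_t=f(\varepsilon Z_t)$, where
$$
f(z)^2=\sum_{i,j}(\varrho^{-1})_{ij}\,\frac{\mu^i\mu^j}{\sigma_i(z_i)\sigma_j(z_j)} .
$$
The function $f$ is $C^1$, Lipschitz, and bounded above and away from zero. As $\varepsilon\to0$, $Z^i_t$ converges in every $L^p$ to $\sigma_i(0)\hat\nu^i\cdot W_t$ plus a linear function of time. Also $\sigma_i(0)\,\partial_if(0)=h_i\theta_i\sigma_i'(0)$. So Assumption (A) holds with $\beta_t=\kappa\cdot W_t+\zeta t$, for a constant $\zeta$.

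Up to a functional of $\bar B$, which does not contribute to $q$, the variable $H$ equals $\int_0^T\Gamma_s\,\kappa^\perp\cdot W_s\,ds$. The processes $\Gamma$ and $\kappa^\perp\cdot W$ are independent martingales on $[0,T)$. The conditional expectation of this integral at time $t$ is therefore
$$
\int_0^t\Gamma_s\,\kappa^\perp\cdot W_s\,ds+(T-t)\Gamma_t\,\kappa^\perp\cdot W_t .
$$
Hence $q_t=(T-t)\Gamma_t\kappa^\perp$, and Theorem 4.2 gives (15).

Suppose $\kappa^\perp\ne0$. A non-negative, non-constant payoff is not affine, so $q\not\equiv0$. Put $v=q/(1+|q|)$ and $u^\eta=(e+\eta v)/|e+\eta v|$. The second term of (12) is $O(\eta^2)$. With the integrability estimates of Step 1, we get
$$
\frac{d}{d\eta}J(u^\eta)\Big|_{\eta=0}=\varepsilon\,\mathbb E\int_0^T\beta^\varepsilon_t\,\Gamma(t,Y_t)\Big(\int_0^t\big(v-(v\cdot e)e\big)\cdot dW\Big)dt=\varepsilon\Big(\mathbb E\int_0^Tq\cdot v\,dt+o(1)\Big).
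$$
This is positive for small $\varepsilon$.

(ii) We first bound the right side of (6). Fix $\eta\in(0,m)$. Let $\varphi$ be smooth and compactly supported, with $|\varphi|\le\eta$ and $\varphi(x)=x$ near zero. Take
$$
\hat a(t,y)=m+\varepsilon\zeta t+\varphi\big(\varepsilon(\kappa\cdot\bar e)(y-mt)\big).
$$
Then $\mathcal L\hat a=O(\varepsilon)$ uniformly, so $\hat a$ has margin $m-\eta-O(\varepsilon)$. Moreover, $(a_t-\hat a(t,Y_t))/\varepsilon\to\kappa^\perp\cdot W_t$ in $L^2$. The right side of (6), divided by $\varepsilon^2$, thus tends to $|\kappa^\perp|^2T^2/(4(m-\eta))$. Here $\eta$ is arbitrarily small.

We now bound $\int G\,dk$ from below. Split $[-p,p)$ into intervals $K_i$ of length $2^{-p}$, and let $\Psi_i$ be payoffs with $\Psi_i'=\mathbf 1_{K_i}$. By (3), $\int G\,dk$ is at least the sum of their losses. Their Greeks satisfy
$$
\Delta^i_t=\mathbb Q(\bar Y_T\in K_i\mid\mathcal F_t),\qquad(T-t)\Gamma^i_t=\mathbb E_t\big[(\bar B_T-\bar B_t)\mathbf 1_{\bar Y_T\in K_i}\big].
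$$
Let $\mathcal G_{t,p}$ be generated by $\mathcal F_t$ and the events $\{\bar Y_T\in K_i\}$. Then
$$
\sum_i\mathbb E\,\frac{(T-t)^2(\Gamma^i_t)^2}{\Delta^i_t}=\mathbb E\Big[\mathbb E[\bar B_T-\bar B_t\mid\mathcal G_{t,p}]^2\,\mathbf 1_{|\bar Y_T|<p}\Big].
$$
As $p\to\infty$ this tends to $T-t$, by martingale convergence, because $\bar B_T-\bar B_t$ is determined by $\mathcal F_t$ and $\bar Y_T$. By (15) and Fatou's lemma,
$$
\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-2}\int G(k)\,dk\ \ge\ \frac{|\kappa^\perp|^2}{2m}\int_0^T(T-t)\,dt=\frac{|\kappa^\perp|^2T^2}{4m}.
$$
Together with (6), the two estimates prove (ii).

Finally, take two independent assets with equal costs, equal values $\sigma_i(0)$ and opposite non-zero skews. Then $\kappa=\kappa^\perp\ne0$. With $\gamma=\inf_t\mathbb Ea_t\to m$, the ratio of the two sides of (8) tends to one. ∎

### 5.2 The Size of the Loss for a Call

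Let $\mathsf F_t$ be the BS forward of the baseline fund, and let $\mathcal N$ be the normal distribution function. For a call, with the usual $d_1$,
$$
\Delta_t=\bar\sigma\mathsf F_t\,\mathcal N(d_1),\qquad\Gamma_t=\bar\sigma\mathsf F_t\Big(\bar\sigma\mathcal N(d_1)+\frac{\mathcal N'(d_1)}{\sqrt{T-t}}\Big).
$$
Applying the Cauchy-Schwarz inequality to $\mathcal N'(d)=\mathbb E[\xi\mathbf 1_{\xi>|d|}]$ gives $\mathcal N'^2\le\mathcal N/2$. The same inequality gives $\mathbb E[\Gamma_t^2/\Delta_t]\ge\Gamma_0^2/\Delta_0$. Write $\varsigma=\varepsilon|\kappa^\perp|/m$. The leading term of (15) then lies between
$$
\frac{m\,\varsigma^2T^3}{6}\,\frac{\Gamma_0^2}{\Delta_0}\qquad\text{and}\qquad\frac{\bar\sigma\,\mathsf F_0\,m\,\varsigma^2T^2}{8}\big(1+\bar\sigma\sqrt{2T}\big)^2 .
$$

The experiment of Daluiso et al. (2021) has $\bar\sigma=5\%$ and $T=2$, and its prices carry a Monte Carlo error of $5\times10^{-5}$. Its market data are not reported, so we can only illustrate the orders of magnitude. With $m=0.25$, $\varsigma=10\%$ and $\mathsf F_0=1.025$, the leading term is below $8\times10^{-5}$ at every strike. A gain of this size would be hard to detect in that experiment.

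The relative loss behaves differently far out of the money. Let $k=\bar\sigma^{-1}\log(K/\mathsf F_0)\to\infty$. Both $\Gamma_0/\Delta_0$ and $\Delta_0/g(0,0)$ are asymptotic to $k/T$. So the lower estimate of the leading term, divided by the BS price, grows like $m\varsigma^2k^3/6$.

## 6 Conclusion and Further Developments

For a free allocation, we bounded the loss of the maximum-drift strategy by a relative entropy divided by the margin of a reference drift. The constant is optimal and does not depend on the number of assets. When the carry is bounded, the same argument gives the seller a conservative price from a simulation of the baseline.

In smooth LV models with small skews, the bound for European digitals is an equality at leading order. The features that move the solution away from the baseline are then explicit. On the market side, it is the dispersion across assets of the product of the skew and the cost-to-volatility ratio. On the contract side, it is the ratio of squared gamma to delta.

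We have not found the optimal allocation in closed form for finite skews, where we give only bounds. Our proofs also require the volatility target to be met exactly. With a leverage cap or an estimated volatility, different allocations no longer share the same law under $\mathbb Q^0$. Extending the entropy bound to those contracts remains open.
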